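# A Short Proof of Surrogate Degeneracy for Classifiers with Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## A Fairness-Penalized Objectives

Bendekgey & Sudderth [3] prove that, once the fairness multiplier passes an explicit threshold, moving a single weight drives a penalized logistic loss to $-\infty$. We derive every version of this theorem from one scalar limit, and their lower bound on the thresholds from one chain of inequalities. Sec. B contains these proofs, which cover Theorems 1–7 of [3] with the same constants. Sec. C adds a converse and is not needed for Sec. B.

### A.1 Fair Logistic Regression

The data set consists of $N$ triples $(\mathbf{x},s,y)$, with group $s\in\{a,b\}$ and label $y\in\{0,1\}$. Let $\mathbb{E}$ denote the average over all data, $\mathbb{E}_{sy}$ the average over the cell with group $s$ and label $y$, and $p_{sy}$ the fraction of data in that cell. A dot pools over an index, as in $\mathbb{E}_{a.}$ or $p_{.0}$, and $p_{y|s}=p_{sy}/p_{s.}$. The fairness criterion determines the gap of a quantity $z$ defined on the data:

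$$
\Delta[z]=\begin{cases}\mathbb{E}_{a.}[z]-\mathbb{E}_{b.}[z]&\text{for demographic parity,}\\ \mathbb{E}_{a0}[z]-\mathbb{E}_{b0}[z]&\text{for equality of opportunity.}\end{cases}
$$

The two sets being compared must be non-empty. Any other empty cell has weight zero, and its terms are omitted.

The classifier's score is $\mathbf{w}^T\Phi(\mathbf{x})$. The feature map $\Phi$ is arbitrary, and any parameters it has stay fixed while $\mathbf{w}$ varies. With the logistic loss $\ell(r,y)=\log(1+e^{(1-2y)r})$ and surrogates $g_0,g_1$, the objective analyzed in [3] is

$$
\mathcal{L}_\lambda(\mathbf{w})=\mathbb{E}\big[\ell(\mathbf{w}^T\Phi(\mathbf{x}),y)\big]+\lambda\,\Delta\big[g_y(\mathbf{w}^T\Phi(\mathbf{x}))\big].\tag{1}
$$

As in [3], each $g_y$ is continuous and non-decreasing, and its derivative has finite limits $\delta_y^\pm=\lim_{r\to\pm\infty}g_y'(r)$. In particular, $g_y'(r)$ exists for all large $|r|$. For a single surrogate $g=g_0=g_1$ we write $\delta^\pm$.

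### A.2 Earlier Analyses

**Derivatives vs Growth Rates.** The only earlier proof we know is that of Bendekgey & Sudderth [3]. They differentiate (1) in one weight and take the limit of the derivative, splitting each sum by the sign of the feature. They do so for each of the two directions, and again for each direction with two surrogates (Eqs. 3–5 and 8–10 of their supplement). Their threshold bound has a separate argument for each direction. We keep their insight that the limiting slopes decide degeneracy, but divide the objective by the distance traveled. No gradient of (1) is needed, and one calculation serves all directions, both criteria, and one or two surrogates.

**Recession Functions.** Measuring growth along a ray in this way is classical. It gives the recession function in Rockafellar [5, Sec. 8], and Auslender & Teboulle [2] treat non-convex analogues. Albert & Anderson [1] and Geyer [4] use behavior along rays to decide whether maximum likelihood estimates exist. For the linear fairness surrogate, Song et al. [6, proof of Prop. 19] use a tail expansion to determine when the conditional logistic risk at a single input is bounded below. Our contribution is to apply this classical device to (1). The proofs below use no result from any of these works.

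## B Conditions for Degeneracy

Write $u^+=\max(u,0)$ and $u^-=\min(u,0)$, so that $u^-\le 0$. Fix a feature $j$ and, allowing dotted indices, set

$$
\gamma_{sy}=\mathbb{E}_{sy}\big[\Phi(\mathbf{x})_j^+\big],\qquad \eta_{sy}=\mathbb{E}_{sy}\big[\Phi(\mathbf{x})_j^-\big].
$$

The thresholds have numerators

$$
\alpha^-=p_{.1}\gamma_{.1}-p_{.0}\eta_{.0},\qquad \alpha^+=p_{.0}\gamma_{.0}-p_{.1}\eta_{.1},
$$

and denominators that depend on the setting.

**Demographic parity** [3, Thm. 4].

$$
\beta^-=\delta^-(\gamma_{a.}-\gamma_{b.})+\delta^+(\eta_{a.}-\eta_{b.}),\qquad
\beta^+=\delta^+(\gamma_{b.}-\gamma_{a.})+\delta^-(\eta_{b.}-\eta_{a.}).
$$

**Equality of opportunity** [3, Thm. 5].

$$
\beta^-=\delta^-(\gamma_{a0}-\gamma_{b0})+\delta^+(\eta_{a0}-\eta_{b0}),\qquad
\beta^+=\delta^+(\gamma_{b0}-\gamma_{a0})+\delta^-(\eta_{b0}-\eta_{a0}).
$$

**Demographic parity with two surrogates** [3, Thm. 7].

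$$
\begin{aligned}
\beta^-&=\sum_{y\in\{0,1\}}\Big(\delta_y^-(p_{y|a}\gamma_{ay}-p_{y|b}\gamma_{by})+\delta_y^+(p_{y|a}\eta_{ay}-p_{y|b}\eta_{by})\Big),\\
\beta^+&=\sum_{y\in\{0,1\}}\Big(\delta_y^+(p_{y|b}\gamma_{by}-p_{y|a}\gamma_{ay})+\delta_y^-(p_{y|b}\eta_{by}-p_{y|a}\eta_{ay})\Big).
\end{aligned}
$$

**Theorem 1** (Degeneracy under either criterion [3])**.** *In each of the three settings, fix the weights other than $\mathbf{w}_j$ at any values.*

*(1) If $\beta^->0$ and $\lambda>\alpha^-/\beta^-$, then $\mathcal{L}_\lambda(\mathbf{w})\to-\infty$ as $\mathbf{w}_j\to-\infty$.*

*(2) If $\beta^+>0$ and $\lambda>\alpha^+/\beta^+$, then $\mathcal{L}_\lambda(\mathbf{w})\to-\infty$ as $\mathbf{w}_j\to+\infty$.*

*Proof of Theorem 1.* Say that $h$ has slopes $(d^+,d^-)$ if $h(r)/r\to d^\pm$ as $r\to\pm\infty$. Then for all real $r$ and $u$,

$$
\lim_{t\to\infty}\frac{h(r+tu)}{t}=d^+u^++d^-u^-.\tag{2}
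$$

Indeed, the numerator is constant if $u=0$, and otherwise the quotient equals $\frac{h(r+tu)}{r+tu}\,(u+\frac rt)$ for large $t$.

By l'Hôpital's rule,¹ $g_y$ has slopes $(\delta_y^+,\delta_y^-)$. Since $0\le\log(1+e^r)-r^+\le\log 2$, the loss $\ell(\cdot,y)$ has slopes $(1-y,-y)$. Take any direction $\mathbf{v}$, put $u=\mathbf{v}^T\Phi(\mathbf{x})$, and apply (2) to the finitely many terms of (1):

$$
\lim_{t\to\infty}\frac{\mathcal{L}_\lambda(\mathbf{w}+t\mathbf{v})}{t}
=\underbrace{\mathbb{E}\big[(1-y)u^+-yu^-\big]}_{A(\mathbf{v})}
-\lambda\,\underbrace{\Delta\big[-\delta_y^+u^+-\delta_y^-u^-\big]}_{B(\mathbf{v})}.\tag{3}
$$

If $B(\mathbf{v})>0$ and $\lambda>A(\mathbf{v})/B(\mathbf{v})$, this limit is negative, so $\mathcal{L}_\lambda(\mathbf{w}+t\mathbf{v})\to-\infty$.

Now let $\mathbf{e}_j$ be the $j$th coordinate vector. Over any cell, pooled or not, the averages of $(u^+,u^-)$ are $(\gamma,\eta)$ for $\mathbf{v}=\mathbf{e}_j$ and $(-\eta,-\gamma)$ for $\mathbf{v}=-\mathbf{e}_j$. Substituting these, with $\mathbb{E}_{s.}=\sum_y p_{y|s}\mathbb{E}_{sy}$ in the two-surrogate setting, gives $A(\pm\mathbf{e}_j)=\alpha^\pm$ and $B(\pm\mathbf{e}_j)=\beta^\pm$. □

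Each threshold is thus the perceptron loss $A$ of a direction, divided by the rate $B$ at which that direction lowers the fairness penalty. The next result compares the two.

**Theorem 2** (Lower bound on the thresholds [3, Thm. 6])**.** *For equality of opportunity with $\delta^-=0$, every direction with $B(\mathbf{v})>0$ satisfies $A(\mathbf{v})/B(\mathbf{v})\ge p_{b0}/\delta^+$. In particular, for either sign, $\beta^\pm>0$ implies $\alpha^\pm/\beta^\pm\ge p_{b0}/\delta^+$.*

*Proof of Theorem 2.* Monotonicity gives $\delta^+\ge0$. All terms of $A(\mathbf{v})$ are non-negative, and those from the cell $(b,0)$ contribute $p_{b0}\mathbb{E}_{b0}[u^+]$. Hence

$$
0<B(\mathbf{v})=\delta^+\big(\mathbb{E}_{b0}[u^+]-\mathbb{E}_{a0}[u^+]\big)\le\delta^+\mathbb{E}_{b0}[u^+]\le\frac{\delta^+}{p_{b0}}A(\mathbf{v}).
$$

This forces $\delta^+>0$, and rearranging gives the claim. □

Theorems 1–3 of [3] are the cases of a non-negative feature, for which each $\eta$ vanishes and each $\gamma$ is an ordinary mean. Note also that (3) requires only that the surrogates have finite slopes. With $\delta_y^\pm$ defined as those slopes, our Theorem 1 holds without continuity, monotonicity or differentiability.

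¹ We use the form in which only the denominator must diverge: if $g'(r)\to\delta$ as $r\to\infty$, then $g(r)/r\to\delta$. To check it, choose $R$ with $|g'-\delta|\le\varepsilon$ on $[R,\infty)$. The mean value theorem gives $|g(r)-g(R)-\delta(r-R)|\le\varepsilon(r-R)$ for $r\ge R$. Divide by $r$, then let $r\to\infty$ and $\varepsilon\to0$. Applying this to $-g(-r)$ gives the statement at $-\infty$.

## C Conditions for Boundedness

Theorem 1 gives only sufficient conditions for degeneracy. For many surrogates, allowing all directions makes the condition necessary as well. Define

$$
\Lambda=\inf\{A(\mathbf{v})/B(\mathbf{v}) : B(\mathbf{v})>0\},\qquad \inf\emptyset=\infty,
$$

and suppose, in this section only, that some constant $M$ satisfies

$$
|g_y(r)-\delta_y^+r^+-\delta_y^-r^-|\le M\qquad\text{for all } r \text{ and } y.\tag{4}
$$

The linear, rectified linear, hinge, sigmoid and log-sigmoid surrogates all satisfy (4) with $M=1$.

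**Theorem 3** (Exact threshold for degeneracy)**.** *Assume (4).*

*(1) If $\lambda>\Lambda$, then $\mathcal{L}_\lambda$ is unbounded below.*

*(2) If $0\le\lambda\le\Lambda$, then $\mathcal{L}_\lambda(\mathbf{w})\ge-2\lambda M$ for every $\mathbf{w}$.*

*Proof of Theorem 3.* If $\lambda>\Lambda$, some direction makes the limit (3) negative. If $0\le\lambda\le\Lambda$, then $A(\mathbf{w})\ge\lambda B(\mathbf{w})$ for every $\mathbf{w}$. This follows from the definition of $\Lambda$ when $B(\mathbf{w})>0$, and from $A\ge0$ otherwise. Combining $\ell(r,y)\ge(1-y)r^+-yr^-$ with (4) and $|\Delta[z]|\le2\max|z|$ gives

$$
\mathcal{L}_\lambda(\mathbf{w})\ge A(\mathbf{w})-\lambda B(\mathbf{w})-2\lambda M\ge-2\lambda M.\qquad\square
$$

**Learned Features.** Consider equality of opportunity with $\delta^-=0<\delta^+$ and (4). By Theorems 2 and 3, $\mathcal{L}_\lambda\ge-2\lambda M$ whenever $0\le\lambda\le p_{b0}/\delta^+$. Neither the range nor the bound involves $\Phi$, so both remain valid when the features are trained. No larger upper endpoint works for all features: if feature $j$ agrees on the data with the indicator of the cell $(b,0)$, then $\alpha^+=p_{b0}$ and $\beta^+=\delta^+$. For $g(r)=\log(1+e^r)$, boundedness in this range is already visible from the re-weighting interpretation in [3], since the smallest weight on a logistic loss term is $1-\lambda/p_{b0}$.

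**Unbounded Remainders.** Assumption (4) cannot be dropped from Theorem 3. For equality of opportunity, take $g(r)=r^++\operatorname{arsinh} r$. Its slopes are $(1,0)$, so $\Lambda\ge p_{b0}$ by Theorem 2. Yet if feature $j$ agrees on the data with the indicator of the cell $(a,0)$, then for every $\lambda>0$,

$$
\mathcal{L}_\lambda(-t\mathbf{e}_j)\le\log2-\lambda\operatorname{arsinh}t\to-\infty\qquad\text{as }t\to\infty.
$$

## References

[1] Albert, A. and Anderson, J. A. On the existence of maximum likelihood estimates in logistic regression models. *Biometrika*, 71(1):1–10, 1984.

[2] Auslender, A. and Teboulle, M. *Asymptotic Cones and Functions in Optimization and Variational Inequalities*. Springer, 2003.

[3] Bendekgey, H. and Sudderth, E. B. Scalable and stable surrogates for flexible classifiers with fairness constraints. In *Advances in Neural Information Processing Systems 34*, 2021. Theorems 4–7 and the proofs appear in the supplement.

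[4] Geyer, C. J. Likelihood inference in exponential families and directions of recession. *Electronic Journal of Statistics*, 3:259–289, 2009.

[5] Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

[6] Song, C., Yang, Y., Chang, X., Lu, X., and Liu, Y. Surrogate losses for fairness-aware classification: Fisher consistency and calibration. arXiv:2611.01613, 2026.
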